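\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}

\begin{document}

\mainmatter

\title{Asymptotic Counting of Connected DAGs Via Node Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotic Counting of Connected DAGs Via Node Merging}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
In \cite{Penna2013}, a theorem of Wright is used to show that almost all labeled directed acyclic graphs (DAGs) are connected. Here, we give a self-contained proof of a few lines. It rests on one observation: Merging a sink of one component with a source of another is reversible, so a disconnected DAG is determined by two labels and a DAG with one node fewer. The proof involves no generating functions and no sum over component sizes. It also shows that the fraction of DAGs with $n$ nodes that are disconnected is at most $n(n-1)/2^{n-1}$.
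\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) are the structures that underlie Bayesian networks, and in many applications only the connected DAGs (CDAGs) are of interest.\footnote{Graphs are finite and labeled throughout. Connectivity and components refer to the underlying undirected graph. A source is a node without parents, and a sink is a node without children.} It is therefore natural to ask how much smaller the space of DAGs becomes when the disconnected DAGs (DDAGs) are discarded. Write $A_n$ for the number of DAGs over $n$ given nodes, and $a_n$ for the number of CDAGs among them. Pe\~{n}a showed that $a_n/A_n \rightarrow 1$ as $n \rightarrow \infty$ \cite[Theorem 1]{Penna2013}. His proof appeals to a general theorem on the coefficients of a power series and of its exponential \cite[Theorem 6]{Wright1967}. The limit is also recorded by Kuipers and Moffa \cite[Section 7.1]{KuipersandMoffa2015}, who attribute it to earlier work on the exact and asymptotic enumeration of DAGs \cite{Benderetal1986,BenderandRobinson1988,Robinson1973}.\footnote{We rely on their attribution, as we have not consulted these three papers.}

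In this paper, we obtain the limit from the inequalities
\begin{equation}\label{eq:main}
A_n - a_n \;\leq\; n(n-1) \, A_{n-1} \;\leq\; \frac{n(n-1)}{2^{n-1}} \, A_n .
\end{equation}
The second inequality only says that a new sink can be given any set of parents. It is not ours: It appears in \cite[Appendix B]{Penna2013}, and we prove it again for completeness. Our contribution is the first inequality, which comes from merging two nodes. We are not aware of an earlier use of this argument. The general tactic of joining two components by a local operation, and then counting the ways to undo it, is known. For instance, McDiarmid, Steger and Welsh apply it to the addition of an edge, which gives the constant lower bound $1/e$ for the fraction of connected graphs in classes such as the planar graphs \cite{McDiarmidetal2005}.

Section \ref{sec:reduction} explains the merging operation, Section \ref{sec:comparison} compares our proof with the other proofs that we know of, and Section \ref{sec:discussion} contains closing remarks. The theorem and its complete proof are in the appendix, which can be read on its own.

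\section{Reduction from $n$ to $n-1$ Nodes}\label{sec:reduction}

Merging two nodes $u$ and $v$ of a DAG usually has two drawbacks. First, it may create a directed cycle. Second, it loses information, because one can no longer tell which arrows belonged to $u$ and which to $v$. In a DDAG, both drawbacks can be avoided at once. No cycle is created if $u$ and $v$ lie in different components. No information is lost if $u$ is a sink and $v$ is a source, because then the arrows into the merged node are those of $u$, and the arrows out of it are those of $v$. For example,
\[
x \rightarrow u \leftarrow y \qquad v \rightarrow z
\qquad\quad \mbox{becomes} \qquad\quad
\begin{array}{ccccc}
x & \rightarrow & u & \leftarrow & y\\
& & \downarrow & &\\
& & z & &
\end{array}
\]
and the graph on the left can be read off from the one on the right once the pair $(u,v)$ is known. This is the reason for the first inequality in (\ref{eq:main}). Note that the number of components and their sizes play no role.

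\section{Comparison with Other Proofs}\label{sec:comparison}

The proof in \cite[Appendix B]{Penna2013} checks three hypotheses of Wright's theorem for the sequence $A_n/n!$, namely a growth condition, eventual log-convexity, and the convergence of a series. Each is handled by a separate construction. We keep only the first and easiest of these constructions. The merging operation replaces the other two, as well as Wright's theorem.

A more demanding comparison is with the classical argument for undirected graphs, which goes back at least to Gilbert \cite{Gilbert1959}. Its adaptation to DAGs is the simplest other proof that we know of. We have not seen the adaptation in print, but it is routine and we regard it as known. It has three steps. First, one splits a DDAG into two parts with no arrows between them, and sums over the size $k$ and the node set of the smaller part. Second, one shows that $A_n \geq 2^{k(n-k)} A_k A_{n-k}$ for every $k$, by adding arbitrary arrows from one part to the other. These steps give
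\[
\frac{A_n-a_n}{A_n} \leq \sum_{k=1}^{\lfloor n/2 \rfloor} \binom{n}{k} \frac{A_k A_{n-k}}{A_n} \leq \sum_{k=1}^{\lfloor n/2 \rfloor} \binom{n}{k} 2^{-k(n-k)}.
\]
Third, one shows that the last sum tends to 0, which takes an estimate that is uniform in $k$, e.g. a comparison with a geometric series. Sums of the same kind must be controlled in order to apply the general criteria for connectivity that are reviewed and extended in \cite{MonteilandNurligareev2024}.

Our proof has a single injection in place of the first step, needs only the case $k=1$ of the second step, and has no third step. The only analytic fact that it uses is that $n(n-1)/2^{n-1} \rightarrow 0$. The price is an error bound that exceeds the sum above by a factor of order $n$, which has no effect on the limit.

\section{Discussion}\label{sec:discussion}

We have proven \cite[Theorem 1]{Penna2013} from the definitions alone, and with an exponentially small bound on the error. The proof also gives a plain reason for the result. There are at most $n(n-1) A_{n-1}$ DDAGs with $n \geq 2$ nodes, and there are at least $A_{n-1}$ because a given node can be left isolated. So, up to a polynomial factor, being disconnected costs as much as losing one node, and losing one node costs an exponential factor.

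The merging operation depends on the directions of the arrows, since they are what separates the two merged nodes. Hence, it does not apply as it stands to graphs that may have undirected edges, such as the essential graphs studied in \cite{Penna2013}. It would be interesting to find an equally direct encoding for them.

\section*{Appendix: Asymptotic Ratio of CDAGs to DAGs}

\begin{thm}\label{the:ratio}
Let $V$ be a set of $n \geq 2$ nodes, let $A_n$ be the number of DAGs over $V$, and let $a_n$ be the number of those that are connected. Then,
\[
1-\frac{n(n-1)}{2^{n-1}} \;\leq\; \frac{a_n}{A_n} \;\leq\; 1.
\]
In particular, $a_n/A_n \rightarrow 1$ as $n \rightarrow \infty$.
\end{thm}

\begin{proof}
It suffices to show that
\begin{itemize}
\item[(i)] $A_n - a_n \leq n(n-1) A_{n-1}$, and

\item[(ii)] $A_n \geq 2^{n-1} A_{n-1}$.
\end{itemize}

We first prove (i). Let $G$ be a disconnected DAG over $V$. Every component of $G$ has a source and a sink, e.g. the ends of a longest directed path in it. Choose a sink $u$ in some component $C$, and a source $v$ in another component. Form a graph $H$ over $V \setminus \{v\}$ by replacing every arrow $v \rightarrow w$ with $u \rightarrow w$ and deleting $v$. Every new arrow leaves $C$ and no arrow enters $C$, so no new arrow lies on a directed cycle. Hence, $H$ is a DAG. Since $u$ has no children and $v$ has no parents in $G$, we recover $G$ from the triple $(u,v,H)$ by putting $v$ back and replacing every arrow $u \rightarrow w$ with $v \rightarrow w$. There are at most $n(n-1)A_{n-1}$ such triples, and (i) follows.

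We now prove (ii). Fix $v \in V$. Take any of the $A_{n-1}$ DAGs over $V \setminus \{v\}$, and add $v$ as a sink whose parents form any of the $2^{n-1}$ subsets of $V \setminus \{v\}$. The results are distinct DAGs over $V$. \qed
\end{proof}

\end{document}
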